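\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{The Limits of Eigenvalue Analysis in Smooth Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for smooth games are commonly analyzed through the eigenvalues of the Jacobian of the gradient vector field. We ask what a good spectrum can guarantee if it is good at every point. We first show that non-real eigenvalues are removable. Take a smooth vector field with bounded first and second derivatives, whose Jacobians and their limits have no \emph{real} eigenvalue at distance $\delta$ or more from $-1$. After adding variables, it is a locally uniform limit of fields whose \emph{entire} spectrum lies within $\delta$ of $-1$ everywhere. Real eigenvalues of odd multiplicity cannot be removed in this way. A quantitative version yields general-sum two-player games in dimension $d$ with this spectrum and a dimension-free Lipschitz constant, for which approximating the unique Nash equilibrium takes $2^{d^{\Omega(1)}}$ queries to derivatives of any order. The higher derivatives of these games are exponentially large. The corresponding computational problem is $\mathsf{PromiseUEOPL}$-complete. For zero-sum games with bounded derivatives on a ball, we prove the same lower bound for locating the unique stationary point when all eigenvalues are nearly real and have real part at most $-1/d^2$.
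\end{abstract}

\section{Introduction}
Training a Generative Adversarial Network (GAN) means searching for an equilibrium of a smooth game, and gradient methods often fail at this task. Mescheder, Nowozin and Geiger \cite{mng} traced the failure to two features of the Jacobian of the gradient vector field: eigenvalues on the imaginary axis, and eigenvalues whose imaginary part is large compared to their real part. Their algorithm, consensus optimization, moves these eigenvalues to a better place. Shaping the spectrum has since become a standard way of designing algorithms for games \cite{gidel,azizian}.

These arguments apply near an equilibrium, and global convergence is left as a question in \cite{mng}. It is natural to hope that a game becomes tractable once its spectrum is good everywhere. Under the conditions we consider, the equilibrium is then unique, and the squared norm of the vector field has no other stationary point. Counterexamples to the Markus--Yamabe conjecture show that the gradient flow may still diverge \cite{bernat,cima}. They leave open whether some other algorithm succeeds.

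In this work, we show that in general no efficient algorithm does. The reason is structural: non-real eigenvalues can be erased by adding variables and making an arbitrarily small perturbation. Such a perturbation repairs the spectrum while preserving the difficulty of the problem.

Our contributions are the following:
\begin{itemize}
\item We prove that, for vector fields with bounded first and second derivatives, only real eigenvalues can obstruct approximation, in more variables, by fields with spectrum near $-1$ (Theorem~\ref{thm:remove}).
\item We construct general-sum games with spectrum arbitrarily close to $-1$ and a dimension-free bound on the Jacobian that require $2^{d^{\Omega(1)}}$ queries (Theorem~\ref{thm:general}). We also determine the computational complexity of the corresponding promise problem (Theorem~\ref{thm:complete}).
\item We prove the same lower bound for zero-sum games, either with bounded derivatives and an inverse polynomial spectral margin, or with spectrum near $-1$ and exponentially large derivatives (Theorem~\ref{thm:zerosum}).
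\end{itemize}
All proofs are given in the supplementary material.

\section{Background}
We first recall the eigenvalue criterion and then describe the model of computation. Norms are Euclidean norms and the associated operator norms, and smooth means $C^\infty$.

\subsection{Smooth Games and the Eigenvalue Criterion}
In a smooth two-player game, the first player chooses $\phi$ to maximize $f(\phi,\theta)$ and the second chooses $\theta$ to maximize $g(\phi,\theta)$. The game is zero-sum if $g=-f$. Its gradient vector field is
\[
v(x)=(\nabla_\phi f,\nabla_\theta g),\qquad x=(\phi,\theta)\in\R^d .
\]
Simultaneous gradient ascent iterates $x\mapsto x+h\,v(x)$. It converges locally to a zero $\bar x$ of $v$ if $I+h\,v'(\bar x)$ has spectral radius less than $1$, and this radius bounds the asymptotic rate.

We call a vector field \emph{$\delta$-clustered} if
\[
|\lambda+1|<\delta\quad\text{for every $x$ and every eigenvalue $\lambda$ of } v'(x).
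\]
For small $\delta$, both difficulties identified in \cite{mng} are absent. With $h=1$, the linearization at any point has asymptotic rate below $\delta$.

We use Hadamard's theorem \cite{ortega}: a $C^1$ map $v:\R^d\to\R^d$ with $\|v'(x)^{-1}\|\le R$ for all $x$ is a diffeomorphism with $R$-Lipschitz inverse. Since $\|M^{-1}\|\le\|M\|^{d-1}/|\det M|$, a $\delta$-clustered field with $\delta<1$ and bounded Jacobian has exactly one zero.

\subsection{Queries and Verifiable Lines}
A \emph{query} at $x$ returns the utilities and all their derivatives at $x$. A task \emph{requires $q$ queries} on a family of games if every randomized algorithm that solves it with probability at least $2/3$ on each member makes at least $q$ queries in the worst case. Computation between queries is free. The model includes consensus optimization and Newton-type methods.

Let $T=2^n-1$. A \emph{verifiable line} is a sequence $\ell(0),\dots,\ell(T)\in\{\pm1\}^n$ with $\ell(0)$ known. A \emph{call} $(k,y)$ tells us whether $y=\ell(k)$ and, if so and $k<T$, returns $\ell(k+1)$. The goal is to find $\ell(T)$. The following fact is standard.

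\begin{lemma}\label{lem:line}
If $\ell(1),\dots,\ell(T)$ are independent and uniform, an algorithm making fewer than $2^{n-2}$ calls finds $\ell(T)$ with probability at most $1/3$.
\end{lemma}

When calls are answered by a given circuit, this is the Sink-of-Verifiable-Line problem \cite{bpr}. It is complete for the class $\mathsf{PromiseUEOPL}$ of \cite{fgms}. This class is defined by the problem of finding the end of a single line, given by successor and predecessor circuits, along which a potential increases.\footnote{Membership is the pebbling argument of \cite{bpr,hy}; see also \cite{fgms}. For hardness, let $\ell(k)$ be the last vertex whose potential is at most $k$. Padding the strings and repeating the last vertex gives our normalization.}

\section{Removing Non-Real Eigenvalues}\label{sec:remove}
This section concerns arbitrary vector fields. We return to games in Section~\ref{sec:hard}.

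\begin{theorem}\label{thm:remove}
Let $v:\R^m\to\R^m$ be smooth with bounded first and second derivatives, and let $\delta>0$.
\begin{enumerate}
\item[(a)] Assume that every real eigenvalue $\lambda$ of every matrix in the closure of $\{v'(x):x\in\R^m\}$ satisfies $|\lambda+1|<\delta$. Then there is a $k$ such that, for every $\epsilon>0$, some smooth $\delta$-clustered field $\tilde v$ on $\R^m\times\R^k$ satisfies
\begin{equation}\label{eq:approx}
\|\tilde v(x,z)-(v(x),-z)\|\le\epsilon\,(1+\|x\|+\|z\|)\quad\text{for all }x,z.
\end{equation}
\item[(b)] Conversely, if the conclusion of (a) holds, then every real eigenvalue $\lambda$ of every $v'(x)$ with $|\lambda+1|>\delta$ has even algebraic multiplicity.
\end{enumerate}
\end{theorem}

Part (a) assumes nothing about the non-real eigenvalues. Consider the bilinear game $f=-g=\phi\theta$, whose eigenvalues $\pm i$ are the usual explanation for the failure of gradient ascent. For every $\delta>0$, there are $\delta$-clustered fields whose iterates follow its outward spirals as closely and for as long as we like.

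\subsection{Polynomial Families}
Write $H(x)=x+v(x)$. Then $v$ is $\delta$-clustered if and only if the Jacobian of $x-tH(x)$ is invertible for all $x$ and all complex $|t|\le1/\delta$. It helps to allow higher powers of $t$. A \emph{polynomial family} is a map $\Psi_t(z)=z-t\,\Phi(t,z)$, where $\Phi$ is a polynomial in $t$ with smooth real coefficients. Primes on families denote Jacobians with respect to the real variable $z$. A companion construction turns a family back into a single map.

\begin{lemma}\label{lem:companion}
Let $\Phi$ have degree at most $D$. On the space of vector-valued polynomials $\xi(\tau)$ of degree at most $D$, define
\begin{equation}\label{eq:companion}
H(\xi)(\tau)=\frac{\xi(\tau)-\xi(0)}{\tau}+\Phi(\tau,\xi(0)).
\end{equation}
Then $(\xi-H(\xi))(1)=\Psi_1(\xi(0))$. If $\lambda\ne0$ is an eigenvalue of $H'(\xi)$, then $\Psi'_{1/\lambda}(\xi(0))$ is singular.
\end{lemma}

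The assumption on real eigenvalues lets us invert $I-tH'(x)$ approximately for real $t$, using a factor that stays invertible for complex $t$.

\begin{lemma}\label{lem:inverse}
Let $\beta,\eta>0$ and let $\mathcal M$ be a compact set of real $m\times m$ matrices, none of which has a real eigenvalue of modulus at least $\beta$. There are matrices $Q(t,M)$ and $E(t,M)$, with real polynomial entries, such that
\[
Q(t,M)(I-tM)=I+t^2E(t,M).
\]
For $M\in\mathcal M$, the matrix $Q$ is invertible for complex $|t|\le1/\beta$, and the entries of $E$ have modulus at most $\eta$ for real $|t|\le1/\beta$.
\end{lemma}

\subsection{Oscillations}
The error $E$ may be huge for non-real $t$. Our plan is to replace each occurrence of $\beta t$ in $E$ by a number in $[-1,1]$ that depends on the state but not on $t$. The next lemma shows that this can be done while keeping $E$ small.

\begin{lemma}\label{lem:blossom}
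Let $D\ge1$ and $N=D^4$. There is a linear map that assigns to each real polynomial $e$ of degree at most $D$ a function $c(s_1,\dots,s_N)$, affine in each variable, with
\[
c(\sigma,\dots,\sigma)=e(\sigma)\qquad\text{and}\qquad\max_{[-1,1]^N}|c|\le2\max_{[-1,1]}|e|.
\]
\end{lemma}

The central step is that each replacement can be carried out by one new variable that oscillates with tiny amplitude.

\begin{lemma}\label{lem:osc}
Let $0<\beta<b$ and let $F_t$ be a polynomial family on $\R^m$. Let $P(t,x)$ and $E(t,x)$ be $m\times m$ matrix polynomials in $t$. Assume that the coefficients of $F_t'$, $P$ and $E$ are real, smooth and bounded, with bounded first derivatives. Assume also that $E$ has degree at most $D$ and entries of modulus at most $\eta$ for real $|t|\le1/\beta$.

For $N=D^4$ and $0<\varepsilon<1$ there is a polynomial family $\Psi_t$ on $\R^m\times\R^{m\times N}$, of degree bounded independently of $\varepsilon$, such that
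\[
\Psi_t(x,z)=\bigl(F_t(x),\,(z_{ak}-t\,x_a)_{a,k}\bigr)+O(\varepsilon),\qquad
\Psi_t'=J_t+O(\varepsilon),\qquad J_t=O(1),
\]
uniformly in $(x,z)$ and complex $|t|\le1/\beta$, and
\begin{equation}\label{eq:det}
\det J_t=\prod_{a,k}(1+b\,t\,s_{ak})\cdot\det\bigl(F_t'+t^2P\,(C-E)\bigr).
\end{equation}
The numbers $s_{ak}\in[-1,1]$ and the real matrix $C$ do not depend on $t$, and the entries of $C$ have modulus at most $2\eta$.
\end{lemma}

If $F_t'=P(I+t^2E)$, the last matrix in \eqref{eq:det} is $P(I+t^2C)$. The error is now small on the whole disc.

\section{Hard Games}\label{sec:hard}
We now apply this construction, with polynomial bounds, to a map that hides a verifiable line. Throughout, $n$ is sufficiently large and $\poly$ stands for $n^{O(1)}$, where the exponent may depend on the order of a derivative.

\subsection{Derivation}
We start from a smooth version of the recursive embedding of a line in \cite{fgms}. A point $x=(x_1,\dots,x_n)$ consists of $n$ blocks in $\R^n$, each of which can store one vertex.

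\begin{lemma}\label{lem:base}
For each verifiable line there is a smooth map $F(x)=x-w(x)$ on $\R^{n^2}$ with the following properties.
\begin{enumerate}
\item[(i)] $F'=(I-A)(I-B)$, where $A(x)$ is strictly block lower triangular and $B(x)$ is strictly block upper triangular. The functions $w,A,B$ and their derivatives of any fixed order are bounded by $\poly$.
\item[(ii)] The values and all derivatives of $w,A,B$ at a point are given by explicit formulas after $n+1$ calls.
\item[(iii)] If $\|F(x)\|^2<1/(4n+8)$, then $\sign x_1=\ell(T)$, and $A=B=0$ near $x$.
\end{enumerate}
\end{lemma}

To connect the identity to $F$, we switch on the blocks of $w$ one after another as $t$ grows. For real $t$ this almost preserves the triangular factorization. Lemma~\ref{lem:osc} then takes care of complex $t$.

\begin{proposition}\label{prop:hard}
There is an absolute integer $C_0$ such that each verifiable line gives a smooth map $H$, in a dimension $\poly$ depending only on $n$, with the following properties.
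\begin{enumerate}
\item[(i)] At every point, $\|H'\|\le n^{C_0}$ and the spectral radius of $H'$ is less than $4/n$. Derivatives of any fixed order are bounded by $2^{\poly}$.
\item[(ii)] The unique fixed point $\bar\xi$ has norm at most $1/n$. The string $\ell(T)$ can be read off from any $\xi$ with $\|H(\xi)-\xi\|\le n^{-C_0}$.
\item[(iii)] The value and all derivatives of $H$ at a point are determined by $n+1$ calls. At rational points, $H$ can be evaluated in time polynomial in $n$, the input length and the number of required bits.
\item[(iv)] There is a matrix $W$, independent of the line, with $\|W\|\le1$, $\|W^{-1}\|\le2^{\poly}$ and $\|WH'(\bar\xi)W^{-1}\|<1$.
\end{enumerate}
\end{proposition}

\subsection{Lower Bounds}
Passing $H$ through a chain of linear stages makes its Lipschitz constant independent of the dimension. Giving alternate stages to the two players produces a game.

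\begin{theorem}\label{thm:general}
There are absolute constants $c,C_1>0$ such that, for every $\delta\in(0,1)$ and all sufficiently large $d$, there is a family of smooth general-sum two-player games on $\R^d$ with these properties:
\begin{enumerate}
\item[(i)] each utility is a strongly concave quadratic in the player's own action;
\item[(ii)] $v$ is $\delta$-clustered and $\|I+v'(x)\|\le\delta^{-C_1}$ for all $x$;
\item[(iii)] the unique Nash equilibrium lies in the unit ball.
\end{enumerate}
On this family, finding $x$ with $\|v(x)\|\le1/d$ requires $2^{d^c}$ queries.
\end{theorem}

For small $\delta$, the spectrum is as close to $-1$ as we like. For $\delta$ near $1$, the norm bound is as close to $1$ as we like. It cannot equal $1$, because then $x+v(x)$ is nonexpansive and averaged iteration solves the task in $O(d^2)$ steps.

\begin{theorem}\label{thm:zerosum}
Fix $\delta,q\in(0,1)$ and an integer $p\ge2$. There is a $c>0$ such that, for all sufficiently large $d$, there are two families of smooth zero-sum games on $\R^d$. Each game has a unique stationary point, which lies in the unit ball.
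\begin{enumerate}
\item[(a)] In the first family, the derivatives of $f$ of orders $2,\dots,p$ have norm at most $4$ on the ball of radius $2$. At every point of $\R^d$, every eigenvalue of $v'$ satisfies
\[
-2\le\Re\lambda\le-1/d^2\qquad\text{and}\qquad|\Im\lambda|\le q\,|\Re\lambda| .
\]
Locating the stationary point within distance $1/d$ requires $2^{d^c}$ queries.
\item[(b)] In the second family, $v$ is $\delta$-clustered, $\|v'\|\le2^d$ on the ball of radius $2$, and the stationary point is a strict local Nash equilibrium. Locating it within distance $2^{-d}$ requires $2^{d^c}$ queries.
\end{enumerate}
\end{theorem}

Finally, we let the algorithm inspect a description of the game. An instance of \textsc{Clustered-Equilibrium}$_\delta$ consists of a power of two $R\ge\max(16,d)$, written in binary, and a Boolean circuit. We are promised that the circuit computes the $\delta$-clustered field $v$ of a smooth two-player game, with error at most $R^{-12}$, on the grid $R^{-6}\mathbb Z^d\cap[-R^3,R^3]^d$. We are also promised that $R$ bounds $\|v(0)\|$ and, everywhere, $\|v'\|$, $\|(v')^{-1}\|$ and $\|v''\|$. The task is to find $x$ with $\|v(x)\|\le1/R$.

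\begin{theorem}\label{thm:complete}
For every rational $\delta\in(0,1)$, \textsc{Clustered-Equilibrium}$_\delta$ is $\mathsf{PromiseUEOPL}$-complete. It remains hard for games with properties (i)--(iii) of Theorem~\ref{thm:general} and accuracy $1/d$.
\end{theorem}

\section{Discussion}
Our results leave the local analysis of \cite{mng} intact. They show that its eigenvalue conditions, even when imposed everywhere together with a Lipschitz bound, cannot give an efficient global method.

Other information can. Suppose that $\|v(0)\|$, $\|v'\|$, $\|(v')^{-1}\|$ and $\|v''\|$ are all polynomially bounded. Then the consensus regularizer $\frac12\|v\|^2$ satisfies a Polyak--{\L}ojasiewicz inequality, and gradient descent on it converges in polynomially many steps \cite{alw}. Theorem~\ref{thm:zerosum}(a) shows that, with the other bounds kept on a ball around the solution, a bound on the eigenvalues cannot replace the bound on the smallest singular value.

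The results have limitations. Theorem~\ref{thm:remove} does not preserve the structure of a two-player game, and its approximations need not have uniformly bounded Jacobians. In Theorem~\ref{thm:general}, $v''$ is exponentially large. In Theorem~\ref{thm:zerosum}(a), the stationary point is stable, but we do not claim that it is a Nash equilibrium, and the lower bound concerns the distance to it. We do not know whether the exponential bound holds for $\delta$-clustered games with polynomially bounded $v'$ and $v''$, or when all eigenvalues equal $-1$. The exponent $c$ is small, and our games are worst-case constructions that need not resemble GANs used in practice.

\section{Related Work}
Spectral analyses of GAN training go back to \cite{mng,nagarajan}. Azizian et al.\ \cite{azizian} derive optimal local rates from the shape of the spectrum. Eigenvalues are known not to determine the convergence curve of GMRES for non-normal matrices \cite{gps}. In our model, however, a linear system is solved by one query.

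Markus and Yamabe \cite{my} asked whether eigenvalues with negative real part everywhere imply global stability. This fails from dimension three on, even if all eigenvalues equal $-1$ \cite{bernat,cima}. Those examples concern a particular flow or iteration, while our lower bounds concern all algorithms.

Exponential query lower bounds are known for Brouwer fixed points \cite{hpv} and for constrained min-max optimization \cite{dsz,bcch}. They impose no spectral condition. Ghosh, Goldberg and Hollender \cite{ggh} prove hardness for bimatrix games with a unique equilibrium, again without such a condition. On the other hand, contractions in the maximum norm need only polynomially many queries \cite{cly}.

Several of our tools are borrowed. The recursion in Lemma~\ref{lem:base} follows the hardness proof for one-permutation discrete contraction \cite{fgms}; see also \cite{bfhs}. Successively faster oscillations are the basic device of convex integration \cite{gromov}, and stabilization by oscillation is classical in control \cite{meerkov}. A motivation for Lemma~\ref{lem:osc} is that the convex hull of the polynomials with all roots in the unit disc is far larger than that set \cite{fam}. The function in Lemma~\ref{lem:blossom} is a polar form \cite{ramshaw}. Trading degree for dimension is familiar from the Jacobian conjecture \cite{bcw}. Our games adapt imitation games \cite{mt} and the doubling of variables in \cite{bondt,bcch}. Membership in Theorem~\ref{thm:complete} is an exact version of classical continuation \cite{ortega}.

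\section{Conclusion}
We studied how far the eigenvalue analysis of smooth games extends beyond a neighborhood of an equilibrium. Once variables may be added, small perturbations remove non-real eigenvalues. As a consequence, there are games whose linearizations all have an excellent asymptotic rate and whose equilibria take exponentially many queries to find. A global theory for such games needs information beyond the spectrum and the norm of the Jacobian.

\newpage
\begin{center}\Large Supplementary Material\end{center}

\section*{Proofs}
We use Markov's inequality throughout. On an interval $[-a,a]$ with $a\ge1$, a polynomial $e$ of degree at most $D$ satisfies $\max|e'|\le D^2\max|e|$. In particular, if $e$ vanishes at a point $t_0$ of the interval, dividing by $t-t_0$ increases its maximum by a factor of at most $D^2$.

\subsection*{Verifiable lines}
\begin{proof}[Proof of Lemma~\ref{lem:line}]
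Suppose the algorithm makes $q<2^{n-2}$ calls. An index $k$ is \emph{revealed} if $k=0$ or $\ell(k)$ has been returned. A \emph{guess} is a call at an unrevealed index. Until a guess is accepted, only indices up to $q<T$ are revealed, and each unrevealed $\ell(k)$ is conditionally uniform on at least $2^n-q$ strings. Counting the output as one more guess, the success probability is at most $(q+1)/(2^n-q)\le1/3$.
\end{proof}

\subsection*{Removing non-real eigenvalues}
\begin{proof}[Proof of Lemma~\ref{lem:companion}]
The first claim is \eqref{eq:companion} at $\tau=1$. For the second, let $H'(\xi)\zeta=\lambda\zeta$ for a complex polynomial $\zeta\ne0$, that is,
\[
\frac{\zeta(\tau)-\zeta(0)}\tau+\Phi'(\tau,\xi(0))\,\zeta(0)=\lambda\,\zeta(\tau).
\]
If $\zeta(0)=0$, the two sides have different degrees. Hence $\zeta(0)\neq0$. Setting $\tau=1/\lambda$ gives $\Psi'_{1/\lambda}(\xi(0))\,\zeta(0)=0$.
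\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
The function $X_0(t,M)=M(I-tM)^{-1}$ is smooth near the compact set $\Omega=[-1/\beta,1/\beta]\times\mathcal M$. Approximate $\partial_tX_0$ uniformly on $\Omega$ by a polynomial and integrate in $t$. This gives a polynomial $X$ with $X(0,M)=M$ such that $X-X_0$ and $\partial_t(X-X_0)$ are as small as we like on $\Omega$.

Let $Q_\infty$ solve $\partial_tQ_\infty=Q_\infty X$ with $Q_\infty(0,M)=I$. It is entire and everywhere invertible, and its Taylor coefficients in $t$ are polynomials in $M$. By Gr\"onwall's inequality, $Q_\infty$ and $\partial_tQ_\infty$ stay bounded on $\Omega$ as $X\to X_0$. The matrix $U=Q_\infty(I-tM)$ satisfies
\[
\partial_tU=Q_\infty(X-X_0)(I-tM).
\]
Thus $U=I$ and $\partial_tU=0$ at $t=0$, and $\partial_t^2U$ is as small as we like on $\Omega$. Fix $X$ so that the entries of $\partial_t^2U$ are at most $\eta$ in modulus there.

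Let $Q$ be a Taylor polynomial of $Q_\infty$ in $t$. If its order is high enough, $Q$ is invertible for $|t|\le1/\beta$ and $M\in\mathcal M$, and the entries of $\partial_t^2(Q(I-tM))$ are at most $2\eta$ in modulus on $\Omega$. Since $Q=I+tM+O(t^2)$, the matrix $E=t^{-2}(Q(I-tM)-I)$ is a polynomial. Taylor's theorem gives the bound on its entries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blossom}]
Let $\bar Z$ be the average of independent random signs with means $s_1,\dots,s_N$. For a polynomial $h$, the function $c_h(s)=\mathbb E\,h(\bar Z)$ is affine in each $s_k$ and bounded by $\max_{[-1,1]}|h|$ on the cube. The Bernstein operator $\mathcal Bh(\sigma)=c_h(\sigma,\dots,\sigma)$ does not increase the degree. For $h$ of degree at most $D$, Taylor's theorem and Markov's inequality give
\[
\max|\mathcal Bh-h|\le\frac{\max|h''|}{2N}\le\frac12\max|h|
\]
on $[-1,1]$. So $\mathcal B$ has an inverse of norm at most $2$ on these polynomials. Take $c=c_h$ with $h=\mathcal B^{-1}e$.
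\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
Choose a smooth periodic function $s:\R\to[-1,1]$ with mean $0$ and mean square $\beta/b$. A scaled and smoothed square wave will do, and for $b=2\beta$ we take $s=\cos$. Let $S$ be a periodic primitive of $s$. We have
\[
(1+bts)(s-\beta t)=(1-b\beta t^2)\,s+t\,(bs^2-\beta),
\]
and both terms have mean zero. Hence there is a function $\psi(t,\omega)$, quadratic in $t$ and periodic in $\omega$, with
\begin{equation}\label{eq:psi}
\partial_\omega\psi(t,\omega)=(1+bt\,s(\omega))(s(\omega)-\beta t).
\end{equation}

Regard column $a$ of $E$ as a polynomial $E_a$ in $\sigma=\beta t$ and apply Lemma~\ref{lem:blossom} to its entries. This gives $c_a(s_1,\dots,s_N;x)\in\R^m$. Put
\[
\omega_{ak}=z_{ak}/\varepsilon^k,\qquad s_{ak}=s(\omega_{ak}),
\]
and let $C$ have columns $C_a=c_a(s_{a1},\dots,s_{aN};x)$. Its entries are at most $2\eta$ in modulus. Define
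\[
Y_{ak}=(\partial_kc_a)(s_{a1},\dots,s_{a,k-1},\beta t,\dots,\beta t;x).
\]
Replacing $\beta t$ by $s_{ak}$ one variable at a time gives the polynomial identity
\begin{equation}\label{eq:telescope}
C_a-E_a=\sum_{k=1}^N(s_{ak}-\beta t)\,Y_{ak}.
\end{equation}
The family is
\begin{equation}\label{eq:family}
\begin{aligned}
\Psi_t^{x}&=F_t(x)+t\sum_{a,k}\varepsilon^k\,\psi(t,\omega_{ak})\,P(t,x)\,Y_{ak},\\
\Psi_t^{ak}&=z_{ak}-t\,x_a+bt\,\varepsilon^kS(\omega_{ak}).
\end{aligned}
\end{equation}
The estimate for $\Psi_t$ is immediate.

Now differentiate \eqref{eq:family}. An $x$-derivative that falls on $PY_{ak}$ leaves the factor $\varepsilon^k$. The vector $Y_{ak}$ depends on $z$ only through $z_{aj}$ with $j<k$, and such a derivative leaves the factor $\varepsilon^{k-j}$. All these terms are $O(\varepsilon)$. The remaining terms form the bounded matrix
\[
J_t=\begin{pmatrix}F_t'&V\\-tL&\Delta\end{pmatrix}.
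\]
Here $(Lx)_{ak}=x_a$ and $\Delta$ is diagonal with entries $1+bts_{ak}$. By \eqref{eq:psi}, column $(a,k)$ of $V$ is $t(1+bts_{ak})(s_{ak}-\beta t)PY_{ak}$. By \eqref{eq:telescope}, the Schur complement of $\Delta$ is
\[
F_t'+tV\Delta^{-1}L=F_t'+t^2P(C-E).
\]
This proves \eqref{eq:det} when $\Delta$ is invertible, and hence for all $t$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remove}]
(a) Let $H_0(x)=x+v(x)$ and let $\mathcal M$ be the closure of $\{H_0'(x)\}$. By compactness there are $0<\beta<b<\delta$ such that no matrix in $\mathcal M$ has a real eigenvalue of modulus at least $\beta$. Apply Lemma~\ref{lem:inverse} with $\eta=\beta^2/(8m)$, and let $P(t,M)$ be a Taylor polynomial of $Q^{-1}$ in $t$. For any $C$ with entries at most $2\eta$ in modulus,
\[
Q\bigl(I-tM+t^2P(C-E)\bigr)=I+t^2C+t^2(QP-I)(C-E).
\]
For $|t|\le1/\beta$ we have $\|t^2C\|\le1/4$. By compactness, $Q$ is invertible on a slightly larger disc for all $M\in\mathcal M$. So the last term also has norm at most $1/4$ if the order of $P$ is high enough.

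Apply Lemma~\ref{lem:osc} to $F_t(x)=x-tH_0(x)$, with $P$ and $E$ evaluated at $M=H_0'(x)$. For $|t|\le1/\delta$ we have $|1+bts_{ak}|\ge1-b/\delta$. By \eqref{eq:det}, $|\det J_t|$ is then bounded below independently of $x,z,t$ and $\varepsilon$. Hence $\Psi_t'$ is invertible on this disc for all small $\varepsilon$. The map $H$ of Lemma~\ref{lem:companion} therefore has a Jacobian of spectral radius less than $\delta$ everywhere. Its dimension does not depend on $\varepsilon$.

Write $\xi(\tau)=\sum_j\xi_j\tau^j$ with $\xi_0=(x,z)$. As $\varepsilon\to0$, the map $H$ converges uniformly to the map with components
\[
(H_0(x),Lx)+\xi_1,\quad\xi_2,\quad\xi_3,\quad\dots,\quad0 .
\]
Use the coordinates
\begin{equation}\label{eq:rescale}
x,\qquad\mu z,\qquad\mu^{-j}\xi_j\quad(j\ge1).
\end{equation}
In these coordinates the limit differs from $(H_0(x),0)$ by a linear map of norm $O(\mu)$. Choose $\mu$ small, then $\varepsilon$ small, and let $\tilde v=H-\mathrm{id}$ in the coordinates \eqref{eq:rescale}. This gives \eqref{eq:approx}.

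(b) Suppose $H_0'(x_0)$ has a real eigenvalue of odd multiplicity and modulus greater than $\delta$. Then $\det(I-tH_0'(x_0))<0$ for some real $|t|<1/\delta$. The map $(x,z)\mapsto(x-tH_0(x),z)$ has Brouwer degree $-1$ on a small ball around $(x_0,0)$, with respect to the image of the center. By \eqref{eq:approx}, so does $\mathrm{id}-t(\mathrm{id}+\tilde v)$ for small $\epsilon$. But this map has positive Jacobian determinant everywhere, since $\tilde v$ is $\delta$-clustered. Its degree is therefore nonnegative, a contradiction.
\end{proof}

\subsection*{Hard games}
\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $\chi$ be $0$ on $(-\infty,0]$, $1$ on $[1,\infty)$, and $e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ for $0<u<1$. All its derivatives vanish wherever $\chi\in\{0,1\}$. For $1\le j\le n$ and $\rho\ge0$, set
\[
\alpha_j(\rho)=\chi\bigl(4(n+1)|\rho-\tfrac12|-j\bigr),\qquad
\gamma_j(\rho)=\chi\bigl((n+2)(1-4\rho)-j\bigr).
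\]
Then $\alpha_j=0$ near $\frac12$, and $\alpha_j=1$ outside $(\frac14,\frac34)$. Also $\gamma_j(\rho)>0$ implies $\rho<\frac14$. The cutoffs are nested: for $j<i$,
\begin{equation}\label{eq:nested}
\alpha_i(\rho)>0\ \Rightarrow\ \alpha_j(\rho)=1,\qquad
\gamma_i(\rho)>0\ \Rightarrow\ \gamma_j=1\text{ on }[0,\rho].
\end{equation}

Put $k_n=0$ and define, for $i=n,\dots,1$,
\[
y_i=\ell(k_i+2^{i-1}),\qquad\rho_i=\|x_i-y_i\|^2,\qquad
k_{i-1}=k_i+2^{i-1}\,\mathbf 1[\rho_i<\tfrac12].
\]
Let $a_j=\prod_{i>j}\alpha_j(\rho_i)$ and $u_j=a_jy_j$. These depend only on the blocks $x_i$ with $i>j$. Then define, for $i=1,\dots,n$,
\[
g_i=\gamma_i\Bigl(\sum_{j<i}\|F_j\|^2\Bigr),\qquad w_i=g_iu_i,\qquad F_i=x_i-w_i .
\]

\emph{Smoothness.} Fix $x$ and $j$. Suppose first that $\rho_i(x)\ne\frac12$ for all $i>j$. Then $y_n,\dots,y_j$ are constant near $x$, so $u_j$ is a constant vector times a product of smooth cutoffs. Otherwise, take the largest $i>j$ with $\rho_i(x)=\frac12$. Then $y_i$ is constant near $x$, so $a_j$ and $u_j$ vanish near $x$. Hence $a_j$ and $u_j$ are smooth with derivatives bounded by $\poly$, and $F$ is smooth.

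(i) Differentiation gives $(I+A)F'=I-B$, where
\[
A_{ij}=2\gamma_i'\Bigl(\sum_{l<i}\|F_l\|^2\Bigr)\,u_iF_j^\T\quad(j<i),\qquad
B_{ij}=g_i\,\frac{\partial u_i}{\partial x_j}\quad(j>i),
\]
and all other blocks are zero. Block row $i$ of $A$ vanishes unless $0<g_i<1$. By \eqref{eq:nested}, this holds for at most one $i$. So $A^2=0$ and $F'=(I-A)(I-B)$.

Where $g_i>0$, \eqref{eq:nested} gives $F_j=x_j-u_j$ and $\|F_j\|<\frac12$ for all $j<i$. This yields the polynomial bounds for $w_i$ and for block row $i$ of $A$ and $B$. Where $g_i=0$, these functions vanish with all their derivatives.

(ii) For $i=n,\dots,1$, make the call $(k_i+2^{i-1},\sign x_i)$, with $\sign0=1$. If it is accepted, we know $y_i$ and $\rho_i$. If it is rejected, then $\rho_i\ge1$, and the factors $\alpha_j(\rho_i)$ can be omitted. In both cases we know $k_{i-1}$. We thus know every $a_j$ near $x$. We also know $\ell(k_0)$: it is $y_j$ for the smallest $j$ with $\rho_j<\frac12$, or $\ell(0)$ if there is no such $j$. If some call was rejected, then $k_0<T$ and one more call gives $\ell(k_0+1)$.

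We claim that $y_i=\ell(k_0+1)$ whenever call $i$ is rejected and $g_ia_i>0$. Let $j<i$. From $g_i>0$ we get $g_j=1$ and $\|F_j\|^2<\frac14$. From $a_i>0$, \eqref{eq:nested} and $\rho_i\ge1$ we get $\alpha_j(\rho_l)=1$ for all $l\ge i$. Downward induction on $j=i-1,\dots,1$ now gives $a_j=1$ and $\rho_j=\|F_j\|^2<\frac14$. Hence $k_0=k_i+2^{i-1}-1$, which proves the claim.

If $g_ia_i=0$ at $x$, then $w_i$ and block row $i$ of $A$ and $B$ vanish at $x$ with all derivatives, whatever the vector $y_i$ is. We may therefore substitute $\ell(k_0+1)$ for $y_i$ in $u_i$ for every rejected $i$, without changing any value or derivative at $x$.

(iii) Here all $g_i$ equal $1$. Downward induction gives $a_i=1$ and $\rho_i=\|F_i\|^2<\frac14$ for all $i$. So $\sign x_1=y_1=\ell(T)$. The same holds near $x$, where $w$ is constant and $A=B=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
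\emph{The family.} Let $\beta=1/n$, $b=2/n$ and $D_0=2n^6(n+1)^2$. For $t\in[-n,n]$ define
\[
G_i(t)=\Pr\Bigl[\operatorname{Bin}\bigl(D_0,t^2/n^2\bigr)\ge\frac{i\,D_0}{n^2(n+1)}\Bigr],\qquad1\le i\le n .
\]
These are polynomials of degree at most $2D_0$ that are divisible by $t^2$. As fractions of $D_0$, the thresholds are at least $1/(n^2(n+1))$ apart from each other and from $1/n^2$. For $i>j$, the success probability is therefore below threshold $i$ or above threshold $j$ by at least half this gap. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
0\le G_i(1-G_j)\le e^{-n^2}\ \text{ on }[-n,n]\text{ for }i>j,\qquad1-G_i(1)\le e^{-n^2}.
\end{equation}
Let $G(t)$ multiply block $i$ by $G_i(t)$, and set
\[
F_t(x)=x-G(t)w(x),\qquad P=(I-GA)(I-GB).
\]
Since $w'=A+B-AB$, we have $F_t'=P+GA(I-G)B$. The matrices $GA$ and $GB$ are strictly block triangular. So $\det P=1$, and $P^{-1}$ is a polynomial in $t$ of degree at most $4nD_0$ and of norm $n^{O(n)}$ on $[-n,n]$. Thus
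\[
F_t'=P(I+t^2E)\quad\text{for the polynomial}\quad E=t^{-2}P^{-1}GA(I-G)B .
\]
The nonzero blocks of $GA(I-G)$ are $G_i(1-G_j)A_{ij}$ with $i>j$. By \eqref{eq:hoeffding} and Markov's inequality, the entries of $E$ are at most $n^{O(n)}e^{-n^2}\le2^{-n}$ on $[-n,n]$. Apply Lemma~\ref{lem:osc} with $\eta=2^{-n}$ and $s=\cos$. The dimension and degree of $\Psi_t$ are $\poly$.

\emph{Choice of $\varepsilon$.} The $x$-derivatives of $P$ and $E$ of fixed order are bounded by $n^{O(n)}$ on $[-n,n]$. The linear map of Lemma~\ref{lem:blossom} commutes with these derivatives. A function on $[-1,1]^N$ that is affine in each variable has all its partial derivatives bounded by its maximum. Finally, a polynomial of degree $\poly$ grows by a factor of at most $2^{\poly}$ from $[-n,n]$ to the disc $|t|\le n$. So all constants in Lemma~\ref{lem:osc} are at most $2^{\poly}$, independently of $\varepsilon$.

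For $|t|\le n/4$ we have $|bts_{ak}|\le\frac12$ and $\|t^2C\|\le\frac12$. Hence
\[
|\det J_t|=\prod_{a,k}|1+bts_{ak}|\cdot|\det(I+t^2C)|\ge2^{-\poly}.
\]
We can therefore fix $\varepsilon=2^{-\poly}$ such that $\Psi_t'$ is invertible for $|t|\le n/4$ and both $O(\varepsilon)$ terms in Lemma~\ref{lem:osc} have norm at most $2^{-n}$.

Let $H$ be the map of Lemma~\ref{lem:companion}. As coordinates of $\xi$ we use its coefficients in the Chebyshev basis of $[-n,n]$. Their Euclidean norm is equivalent to $\max_{[-n,n]}\|\xi(\tau)\|$ up to a factor $\poly$.

(i) The bound on the spectral radius follows from Lemma~\ref{lem:companion}. For real $|t|\le n$, the matrices $F_t'$ and $P$ are bounded by $\poly$, and the entries of $Y_{ak}$ are at most $2\eta$. Hence $\|\Psi_t'\|\le\poly$ for these $t$. By Markov's inequality, $\Phi'=(I-\Psi_t')/t$ and the linear part of \eqref{eq:companion} are bounded by $\poly$. So $\|H'\|\le\poly$. By \eqref{eq:family}, derivatives of order $p$ are at most $2^{\poly}\varepsilon^{-pN}=2^{\poly}$.

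(ii) Hadamard's theorem gives a unique fixed point. Let $\xi(0)=(x,z)$. By Lemma~\ref{lem:companion} and \eqref{eq:hoeffding},
\[
\|F(x)\|\le\poly\cdot\|H(\xi)-\xi\|+2^{1-n}.
\]
So Lemma~\ref{lem:base}(iii) yields $\ell(T)$ once the residual is below a suitable inverse polynomial. At the fixed point, $\Psi_1(x,z)=0$. This gives $\|x\|\le\poly$ and $|z_{ak}-x_a|\le1$. The fixed point equation reads $(\tau-1)\bar\xi(\tau)=-\Psi_\tau(x,z)$, so $\|\bar\xi\|\le\poly$ by Markov's inequality. Replacing $H(\xi)$ by $H(\Lambda\xi)/\Lambda$ for a suitable integer $\Lambda=\poly$ gives $\|\bar\xi\|\le1/n$ and preserves the other properties.

(iii) The map $H$ depends on the line only through $w,A,B$ at $x$, so Lemma~\ref{lem:base}(ii) applies. For rational $\xi$, the point $x$ is rational and the comparisons of $\rho_i$ with $\frac12$ are exact. The operator $\mathcal B^{-1}$ and the change of basis are rational matrices of polynomial size. The expectations that define $Y_{ak}$ are obtained by multiplying the $N$ generating functions of the random signs.

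In total, we need polynomially many additions, multiplications and evaluations of $\chi,\chi',\sin,\cos$. All numbers involved have at most exponential size, so each operation amplifies errors by at most an exponential factor. A polynomial number of working bits suffices.

(iv) Near the fixed point, $w$ is constant and $E=0$, so all $Y_{ak}$ vanish. In monomial coordinates, $H'(\bar\xi)$ is then the sum of the shift $\xi_{j+1}\to\xi_j$, the map $L$ from $x$ to $z$, and a diagonal matrix with entries of modulus at most $2/n$. In the coordinates \eqref{eq:rescale} with $\mu=1/(4N)$, its norm is less than $1$. Let $W$ be this change of coordinates, normalized to have norm $1$.
\end{proof}

The next two proofs use the same chain. Given $K\ge2$, a gain $\kappa\ge1$ and rates $r_k>0$, define a field $u$ on $K$ copies $\xi_1,\dots,\xi_K$ of the space of Proposition~\ref{prop:hard} by
\begin{equation}\label{eq:chain}
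u_1=r_1\bigl(\kappa^{1-K}H(\xi_K)-\xi_1\bigr),\qquad u_k=r_k(\kappa\,\xi_{k-1}-\xi_k)\quad(k\ge2).
\end{equation}
Its only zero is $\xi_k=\kappa^{k-K}\bar\xi$. An eigenvector $\zeta$ of $u'$ with eigenvalue $\lambda$ satisfies $\kappa\zeta_{k-1}=(1+\lambda/r_k)\zeta_k$ for $k\geq2$. Hence $\zeta_K\ne0$, and the first block equation gives $H'\zeta_K=\prod_k(1+\lambda/r_k)\,\zeta_K$. Therefore
\begin{equation}\label{eq:chaineig}
\Bigl|\prod_{k=1}^K(1+\lambda/r_k)\Bigr|<\frac4n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let all $r_k=1$, let $\kappa=\delta^{-2C_0}$, and let $K$ be the largest even integer with $\delta^K\ge4/n$. For large $n$ we have $2\le K\le n$ and $\sqrt n\le\delta^{-K}\le n$. So $n^{C_0}\le\kappa^K\le n^{2C_0}$.

By \eqref{eq:chaineig}, $u$ is $\delta$-clustered. The matrix $I+u'$ is block cyclic with blocks $\kappa I$ and $\kappa^{1-K}H'$, so its norm is at most $\kappa$. The zero of $u$ has norm at most $\sqrt K/n\le1$.

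Let $\phi$ consist of the odd blocks and $\theta$ of the even blocks. Since $K$ is even, $u=(H_1(\theta)-\phi,\,H_2(\phi)-\theta)$ for smooth maps $H_1,H_2$. This is the gradient vector field of the game
\[
f=-\tfrac12\|\phi-H_1(\theta)\|^2,\qquad g=-\tfrac12\|\theta-H_2(\phi)\|^2,
\]
whose Nash equilibria are exactly the zeros of $u$. Telescoping \eqref{eq:chain} gives
\[
H(\xi_K)-\xi_K=\sum_k\kappa^{K-k}u_k .
\]
So any point with $\|u\|\le n^{-3C_0-1}$ reveals $\ell(T)$.

Each query can be simulated with $n+1$ calls. By Lemma~\ref{lem:line}, at least $2^{n-2}/(n+1)$ queries are required. Given $d$, take $n=\lfloor d^{2c}\rfloor$ with $c$ so small that both the dimension and $n^{3C_0+1}$ are at most $d$. Fill the remaining coordinates with variables $z$ of the first player, adding $-\frac12\|z\|^2$ to $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zerosum}]
Let $u$ be a field with invertible Jacobian and a unique zero $\bar x$. Consider the zero-sum game
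\[
f(\phi,\theta)=\tfrac12\,y^\T u(x),\qquad x=\phi+\theta,\quad y=\phi-\theta .
\]
Its gradient vector field is $\frac12(u+u'^\T y,\;u-u'^\T y)$. In the coordinates $(x,y)$, which are orthogonal up to a common factor, it becomes $(u(x),u'(x)^\T y)$. The Jacobian is block triangular with diagonal blocks $u'$ and $u'^\T$, so it has the same eigenvalues as $u'(x)$. The only stationary point is $\phi=\theta=\bar x/2$.

(a) Use \eqref{eq:chain} with $\kappa=2$ and $r_k=\sin^2\frac{(2k-1)\pi}{4K}$. The linear terms of $u$ have norm at most $3$. Choose $K=\poly$ so large that the derivatives of $2^{1-K}H$ of orders $1,\dots,p$ are at most $2^{-n}$. The bounds on the derivatives of $f$ follow, and $\|\bar x\|\le2/n$.

The product in \eqref{eq:chaineig} equals $T_K(1+2\lambda)$, where $T_K$ is the Chebyshev polynomial: both have the same zeros and equal $1$ at $\lambda=0$. Write $1+2\lambda=\cos(\omega/K)$ with $0\le\Re\omega\le K\pi$. Then $|\cos\omega|<4/n$, so $\omega=(k-\frac12)\pi+O(1/n)$ for some $1\le k\le K$. Since $\cot\frac{(2k-1)\pi}{4K}\le4K/\pi$, the addition formula gives
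\[
\lambda=-\sin^2\frac{\omega}{2K}=-r_k\bigl(1+O(1/n)\bigr).
\]
We have $1/(4K^2)\le r_k\le1$, and the dimension exceeds $3K$. This proves the claims about the eigenvalues. A point within a suitable distance $1/\poly$ of the stationary point reveals $\ell(T)$ by Proposition~\ref{prop:hard}(i) and (ii).

(b) Use $u(x)=WH(W^{-1}x)-x$. This field is $\delta$-clustered for $n\ge4/\delta$, its zero has norm at most $1/n$, and its first two derivatives are bounded by $2^{\poly}$. At the stationary point,
\[
\nabla_\phi^2f=-\nabla_\theta^2f=\tfrac12(u'+u'^\T),
\]
which is negative definite by Proposition~\ref{prop:hard}(iv). So this point is a strict local Nash equilibrium. A point within a suitable distance $2^{-\poly}$ of it reveals $\ell(T)$.

In both cases, the lower bound and the padding to dimension $d$ follow as in the proof of Theorem~\ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
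\emph{Hardness.} Given a circuit for a verifiable line, take the game of Theorem~\ref{thm:general}. Its field satisfies $\|(v')^{-1}\|\le\|v'\|^{d-1}/(1-\delta)^d$, so the promised bounds hold with $R=2^{\poly}$. Proposition~\ref{prop:hard}(iii) gives the required circuit in polynomial time. Any point with $\|v\|\le1/d$ reveals $\ell(T)$.

\emph{Membership.} We construct a verifiable line of exact rational points. Triangulate each grid cube in the standard way, by the order of the coordinates. Let $\hat v$ be the piecewise affine interpolation of the circuit's values. It can be evaluated exactly in polynomial time. On each simplex, the columns of $\hat v'$ are difference quotients along coordinate edges. Since $d\le R$ and $R\ge16$,
\[
\|\hat v-v\|\le R^{-12}+\sqrt d\,R^{-5}\le R^{-4},\qquad
\|\hat v'-v'\|\le\sqrt d\,(2R^{-6}+\sqrt d\,R^{-5})\le R^{-3}.
\]
Fix a point $a$ in the domain, let $J$ be the Jacobian of $\hat v$ on a simplex containing $a$, and put $r=R^{-2}/8$. Then $\|J^{-1}\|\le2R$. Within distance $r$ of $a$ we have $\|\hat v'-J\|\le Rr+2R^{-3}\le1/(4R)$. So, for every $y$, the map
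\begin{equation}\label{eq:newton}
x\mapsto x-J^{-1}(\hat v(x)-y)
\end{equation}
is $\frac12$-Lipschitz there. If $\hat v(x)=\hat v(a)$, Hadamard's theorem gives $\|x-a\|\le2R^{-3}\le r$, and \eqref{eq:newton} forces $x=a$. Thus $\hat v$ is injective.

For $0\le k\le R^7$, put $y_k=(1-kR^{-7})\,\hat v(0)$, and let $x_0=0$. Suppose that $\hat v(x_k)=y_k$. Hadamard's theorem gives $\|x_k\|\le3R^2$, so the ball of radius $r$ around $x_k$ lies in the domain. With $a=x_k$ and $y=y_{k+1}$, the map \eqref{eq:newton} moves the center by at most $4R^{-5}\le r/4$. It therefore maps the ball into the concentric ball of radius $3r/4$. Its fixed point $x_{k+1}$ satisfies $\hat v(x_{k+1})=y_{k+1}$.

Each $x_k$ solves a nonsingular rational linear system of polynomial size, so its bit length has a known polynomial bound. We compute $x_{k+1}$ from $x_k$ by iterating \eqref{eq:newton} polynomially many times with rounding, and then recover it exactly by continued fractions. By injectivity, the test $\hat v(x)=y_k$ accepts only $x_k$. Written in lowest terms, the points $x_k$ form a verifiable line. Its last point satisfies $\|v(x)\|\le R^{-4}$.
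\end{proof}

\end{document}
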